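# The empirical Christoffel function as a complete affine invariant of generic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a cloud of points in $\mathbb R^p$ is encoded in the values that its empirical Christoffel functions take at its own points. Firstly, we prove that any $p$ degrees determine a large generic cloud up to an affine map and a relabelling, and that $p-1$ degrees do not. Secondly, for measures with a density and generic moments, the corresponding number is $p+1$. Finally, "large" has to mean exponential in $p$: the sample size beyond which all degrees together leave only finitely many possibilities is $4^p$, up to a factor polynomial in $p$.

## 1 Introduction

This paper shows that a large generic cloud $X=(x_1,\dots,x_n)$ in $\mathbb R^p$ is determined, up to an affine map, by $p$ outlier scores per point, and not by fewer. The scores are the values $\Lambda_{X,e}(x_i)$ of the empirical Christoffel functions, for several degrees $e$. The numbers $1/(n\Lambda_{X,e}(x_i))$ are also the leverage scores of polynomial regression of degree $e$.

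Lasserre and Pauwels [7, §4.5] use these values to invert an affine shuffling. Given two clouds *known* to differ by an affine map and a permutation, they pair the points with equal values. We study the converse, which does not appear to have been considered:

> If the Christoffel values of two clouds can be paired, must the clouds be affinely equivalent?

The difficulty is that the functions themselves are not given. They are observed at unknown points, and they depend on all of these points.

### Contributions

Fix a set $D$ of degrees, with maximum $d$. The *signature* of $X$ is the unordered list of the $n$ vectors $(1/\Lambda_{X,e}(x_i))_{e\in D}$.

I. For $n\ge4\binom{p+2d}{p}$, the signature determines a generic cloud if and only if $|D|\ge p$ (Theorem 3.3). The degrees are arbitrary, and the competing cloud need not be generic.

II. A measure with a density and generic moments is determined by $p+1$ degrees, but in general not by $p$ (Theorem 3.2). With $2p+1$ degrees, no two points of the whole space are tied (Theorem 3.1).

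III. For $p\ge3$ and $p+3\le n\le\binom{2p}{p}$, all degrees together leave a continuum of possibilities. Multiplying this upper bound by $O(p^5)$ leaves finitely many (Theorem 3.6).

### Comparison with existing literature on reconstruction from invariants

It is known that the *function* $\Lambda_{\mu,d}$ determines the moments of $\mu$ up to order $2d$ [10, 6]. Work on geometric inference [11, 12] also has access to the function, or to the coordinates of the sample. Here we have neither.

The closest result is that of Boutin and Kemper [2]: the unordered volumes of its $\binom n{p+1}$ simplices determine a generic cloud up to a volume preserving affine map. Metric analogues are studied in [2, 9, 13]. Volumes and distances each involve a bounded number of points, whereas each Christoffel value involves the whole cloud. Our invariant has only $pn$ entries, for a space of affine classes of dimension $pn-p(p+1)$.

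An inverse problem for leverage scores is treated in [8], for a known matrix with unknown row scalings. Wyman and Xi [14] prove that the full pointwise Weyl function separates the points of a generic closed manifold. Theorem 3.1 is a polynomial counterpart with finitely many degrees, and it also rests on a Whitney dimension count. Finally, we borrow from Connelly [3] the idea of transferring a "stress" from a generic configuration to any competitor.

### Organisation of the paper

Section 2 fixes the notation. The results are stated in Section 3 and applied in Section 4. The proofs are collected in the Appendix (Section 6).

## 2 Notation, definitions and preliminary results

Throughout, $p\ge2$. Let $\mathcal P_e$ be the space of complex $p$-variate polynomials of degree at most $e$, and $s(e)=\binom{p+e}{p}$ its dimension. Let $\mathbf v_e$ be the vector of monomials of degree at most $e$, and $\bar{\mathbf v}_e$ that of monomials of degree exactly $e$. The set $D$ is a finite nonempty set of positive integers, $d=\max D$ and $N=s(2d)$. Gradients are row vectors, and $\nabla\Phi$ is the Jacobian matrix of a map $\Phi$.

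**Moment matrix and Christoffel function.** Let $\mathcal L$ be the affine space of linear forms $L$ on $\mathcal P_{2d}$ with $L(1)=1$. Its $N-1$ coordinates are the moments $L(x^\alpha)$. We call $L$ *regular* if $M_e=L(\mathbf v_e\mathbf v_e^T)$ is invertible for all $e\le d$. For $x\in\mathbb C^p$ we then set
$$k_{e,x}=\mathbf v_e(x)^TM_e^{-1}\mathbf v_e\in\mathcal P_e,\qquad Q_e(x)=k_{e,x}(x),\qquad \Phi_L=(Q_e)_{e\in D}.$$
One has $k_{e,x}(x')=k_{e,x'}(x)$ and
$$L(k_{e,x}f)=f(x)\quad(f\in\mathcal P_e),\qquad L(k_{e,x}^2)=Q_e(x),\qquad L(Q_e)=s(e).\tag{2.1}$$
Differentiating $M_e^{-1}$ along a variation $\dot L$ of the moments gives
$$\dot Q_e(x)=-\dot L(k_{e,x}^2).\tag{2.2}$$
The homogeneous part of degree $2e$ of $Q_e$ is
$$F_e=\bar{\mathbf v}_e^TS_e^{-1}\bar{\mathbf v}_e,\qquad S_e=L(\bar{\mathbf v}_e\bar{\mathbf v}_e^T)-C_e.\tag{2.3}$$
Here $S_e$ is the Schur complement of $M_{e-1}$ in $M_e$, and $C_e$ depends only on moments of order less than $2e$.

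A probability measure $\mu$ with finite moments of order $2d$ defines a form $L_\mu$. A cloud $X$ defines $L_X(f)=\frac1n\sum_if(x_i)$. We call $\mu$ or $X$ regular when this form is, and write $\Phi_\mu$, $\Phi_X$. The Christoffel function
$$\Lambda_{\mu,e}(x)=\min\Big\{\int f^2d\mu:\ f\in\mathcal P_e\text{ real},\ f(x)=1\Big\}\tag{2.4}$$
equals $1/Q_e(x)$ in the regular case, and it is affine invariant [7, Theorems 3.1 and 3.5].

**Signature.** The signature of $\mu$ is the image measure $(\Phi_\mu)_\#\mu$. For a cloud it amounts to the unordered list of the vectors $\Phi_X(x_i)$. Two clouds are *equivalent* if they differ by an affine bijection and a permutation. Clouds are real unless stated otherwise.

**Genericity.** A point of $\mathbb C^m$ is *generic over* a subfield $K\subset\mathbb C$ if its coordinates are algebraically independent over $K$. It then lies in every nonempty Zariski open set defined over $K$. "Generic" alone means generic over $\mathbb Q$. An i.i.d. sample from a density is almost surely a generic cloud, and Lebesgue almost every real moment vector is generic. We freely use generic smoothness and the theorem on the dimension of fibres [5].

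## 3 The Christoffel signature and its empirical counterpart

### 3.1 Separation of points

**Theorem 3.1.** *Let $L$ be generic. The set of ties*
$$\{(x,x')\in\mathbb C^p\times\mathbb C^p:\ x\ne x',\ \Phi_L(x)=\Phi_L(x')\}$$
*has dimension at most $2p-|D|$. In particular $\Phi_L$ is injective if $|D|\ge2p+1$.*

### 3.2 When $\mu$ has a density

In the next result, genericity concerns finitely many moments, while the conclusion concerns the whole measure.

**Theorem 3.2.** *Let $\mu$ be a probability measure with a density, such that $L_\mu$ is generic.*

*(a) If $|D|\ge p+1$, every regular measure with the same signature is the image of $\mu$ under an affine bijection.*

*(b) If $|D|\le p$ and the density is continuous and positive on $\mathbb R^p$, some measure with a density has the same signature and is not an affine image of $\mu$.*

### 3.3 When $\mu$ is an empirical measure

With $p$ degrees, $\Phi_X$ is generically many-to-one, even on $\mathbb R^p$. Knowing this map would therefore not suffice to locate a single point from its scores. Our main result says that the cloud as a whole is nevertheless determined.

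**Theorem 3.3.** *Let $X$ be a generic cloud of $n\ge4s(2d)$ points.*

*(a) Let $|D|\ge p$. If $X'$ is a regular cloud of $n$ points with $\Phi_{X'}(x_i')=\Phi_X(x_i)$ for all $i$, there is an affine bijection $T$ with $Tx_i'=x_i$ for all $i$. Hence the signature determines $X$ up to equivalence.*

*(b) If $|D|<p$, uncountably many pairwise inequivalent clouds have the signature of $X$.*

**Corollary 3.4.** *In case (a) there is a constant $C$, depending on $X$ and $D$, such that every regular cloud $X'$ of $n$ points satisfies*
$$\min_{T\ \mathrm{affine}}\ \max_i\|x_i-Tx_i'\|\le C\max_i\|\Phi_X(x_i)-\Phi_{X'}(x_i')\|.$$

**Remark 3.5.** Regularity of $X'$ is no restriction in Theorem 3.3. With definition (2.4), the mean of $1/\Lambda_{X',d}(x_i')$ is the rank of the moment matrix, so the signature detects regularity.

Genericity of $X$ cannot be dropped. In the plane, take more than $d$ concentric regular polygons of different radii, each with more than $2d$ vertices. The $Q_e$ are radial, and rotating one polygon changes neither $L_X$ nor the signature.

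### 3.4 How many points are needed

**Theorem 3.6.** *Let $X$ be a generic cloud of $n$ points.*

*(a) Let $p\ge3$ and $p+3\le n\le\binom{2p}{p}$. Then uncountably many pairwise inequivalent clouds $X'$ satisfy $\Lambda_{X',e}(x_i')=\Lambda_{X,e}(x_i)$ for all $i$ and all $e\ge1$.*

*(b) Let $n\ge6p^2(2p+3)^3\binom{2p}{p}$ and $D=\{1,\dots,p+1\}$. Then the clouds of $n$ points with the signature of $X$ form finitely many equivalence classes.*

**Remark 3.7 (counting parameters is not enough).** For $n=s(p)+1$, the degrees $1,\dots,p$ offer $p(n-1)$ numbers for $p(n-1)-p^2$ unknowns. Yet the conclusion of (a) persists when $p=34$.

Indeed $Q_p(x_i)=n(1-c_i^2)$, where $c$ is a unit vector orthogonal to the evaluations of $\mathcal P_p$ on $X$. In particular $c$ is orthogonal to the evaluations of all monomials in $Q_1,\dots,Q_{17}$ of degree at most $34$ in $x$. These vectors are fixed by the scores of lower degree, and they are linearly independent by Lemmas 6.1(a) and 6.3(a) with $d=17$. Their number is that of the partitions of $0,1,\dots,17$, namely $1212$. Higher degrees give constant scores, so at most $p(n-1)-1212$ numbers are free, and $1212>34^2$.

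## 4 Applications

### 4.1 Recognition of affine shuffling

The procedure of [7] needs distinct values. This holds for a generic cloud whenever $n>s(e)$. To see it, take $s(e)$ unisolvent points and repeat one of them until there are $n$. Then $Q_e$ equals $n$ at the simple points and is smaller at the repeated one. By symmetry, each $Q_e(x_i)-Q_e(x_j)$ with $i\ne j$ is a nonzero rational function of $X$.

Theorem 3.3 removes the assumption that the two clouds are equivalent. Sort both by $Q_1$, then compare $Q_1,\dots,Q_p$. If one cloud is generic and $n\ge4\binom{3p}{p}$, the lists agree exactly when the clouds are equivalent. This requires $60$ points in the plane and $336$ in $\mathbb R^3$. In $\mathbb R^{20}$, by contrast, no choice of degrees gives such a certificate for $23\le n\le10^{11}$.

### 4.2 Comparison of two distributions

Let $\mu,\nu$ have densities and compact supports, with $L_\mu$ generic and $|D|=p+1$. By [7, Theorem 3.13], empirical Christoffel functions of i.i.d. samples converge uniformly to their population counterparts, almost surely. The signatures of the samples therefore converge weakly to those of $\mu$ and $\nu$. By Theorem 3.2, their Prokhorov distance tends to zero if and only if $\nu$ is an affine image of $\mu$.

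### 4.3 What outlier scores disclose

The experiment of [7, §4.4] scores $5858$ points of $\mathbb R^3$ at six degrees. For generic data of that size, the exact scores at any three of these degrees determine the data up to an affine map. With one more degree, a partial release is enough.

**Corollary 4.1.** *Let $X$ be generic, $|D|\ge p+1$, and let $I$ be a set of at least $2s(2d)$ indices. Suppose that a regular measure $\nu$ and points $x_i'$ satisfy $\Phi_\nu(x_i')=\Phi_X(x_i)$ for $i\in I$. Then an affine bijection maps $x_i'$ to $x_i$ for all $i\in I$.*

## 5 Conclusion

Christoffel values are generically complete affine invariants, with $p$ degrees for large clouds and $p+1$ for densities. Two questions remain open. The threshold for finite ambiguity has exponential order $4^p$, but we prove uniqueness only from $4\binom{3p}{p}$ points, of exponential order $(27/4)^p$. Also, the proofs give neither an efficient reconstruction algorithm nor an explicit constant in Corollary 3.4.

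## 6 Appendix

### 6.1 Preliminary lemmas

**Lemma 6.1.** *Let $L$ be generic.*

*(a) The coefficients of $F_1,\dots,F_d$ are jointly generic.*

*(b) If $|D|\ge p$, then $\Phi_L$ is proper on $\mathbb C^p$, hence finite. Moreover, every rational map $T:\mathbb C^p\dashrightarrow\mathbb C^p$ with $\Phi_L\circ T=\Phi_{L'}$ for some regular $L'$ is affine.*

*Proof.* (a) It suffices to show that $L\mapsto(F_1,\dots,F_d)$ is a submersion at the moments of a Gaussian. Since $F_e$ involves only moments of order at most $2e$, we need only check that the square block of its derivatives in the moments of order $2e$ is invertible. Let $\dot L\ne0$ be a real variation of these moments, and $\dot H=\dot L(\bar{\mathbf v}_e\bar{\mathbf v}_e^T)\neq0$. By (2.3) and $S_e\succ0$,
$$\dot L(\dot F_e)=-\operatorname{tr}(S_e^{-1}\dot HS_e^{-1}\dot H)<0,$$
so $\dot F_e\ne0$. This is the usual Hessian computation for the log-det barrier, as in [10].

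(b) By (a), the forms $F_e$, $e\in D$, have no common zero except $0$. Hence
$$\|x\|\le C\big(1+\max_{e\in D}|Q_e(x)|^{1/(2e)}\big),$$
which gives properness. It also gives $\|T(x')\|\le C'(1+\|x'\|)$ wherever $T$ is defined. By Riemann's extension theorem and Liouville's theorem, $T$ is affine. ∎

**Lemma 6.2.** *There is a nonempty Zariski open set $\mathcal U\subset\mathcal L$ of regular forms, defined over $\mathbb Q$, such that for $L\in\mathcal U$, $x\ne x'$ and $u\ne0$,*
$$\deg(k_{e,x}^2-k_{e,x'}^2)\ge2e-1\qquad(1\le e\le d),\tag{6.1}$$
$$\deg(k_{e,x}\,\partial_uk_{e,x})\ge2e-1\qquad(2\le e\le d).\tag{6.2}$$
*Here $\partial_u$ acts on the parameter $x$.*

*Proof.* Let $L$ be regular, and let $r$ be one of $k_{e,x}$, $k_{e,x}\pm k_{e,x'}$, $\partial_uk_{e,x}$. We claim that $\deg r\ge e-1$. By (2.1), the functional $f\mapsto L(rf)$ on $\mathcal P_e$ is nonzero and depends only on the restriction of $f$ to a line. As $p\ge2$, some nonzero affine function $\ell$ vanishes on that line. Then $L(\ell rf)=0$ for all $f\in\mathcal P_{e-1}$. If $\deg r\le e-2$, the invertibility of $M_{e-1}$ forces $\ell r=0$, which is impossible.

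Next let $e\ge2$. The set $Z=\{(L,x):L\text{ regular},\ \deg k_{e,x}<e\}$ is defined by $\binom{p+e-1}{e}>p$ equations. At a point of $Z$, $k=k_{e,x}$ has degree exactly $e-1$. Vary only the moments of order $2e-1$. The numbers $\dot L(x^\alpha k)$ vanish for $|\alpha|<e$. For $|\alpha|=e$ they can be prescribed freely, since the leading forms of the $x^\alpha k$ are linearly independent. The variation of the coefficients of degree $e$ of $k$ is $-S_e^{-1}$ times this vector.

The equations of $Z$ thus have independent differentials, so $\dim Z<\dim\mathcal L$. Remove the closures of the projections of these sets from the regular forms to obtain $\mathcal U$.

For $L\in\mathcal U$ and $e\ge2$, we now have $\deg k_{e,x}=e$ for every $x$, and (6.2) follows from the claim. For $e=1$, $k_{1,x}$ is constant only when $x$ is the mean of $L$. So in all cases one of $k_{e,x}\pm k_{e,x'}$ has degree $e$, and the other has degree at least $e-1$. This is (6.1). ∎

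**Lemma 6.3.** *Let $X$ be a generic cloud of $n$ points.*

*(a) If $n\ge N$, then $L_X$ is generic.*

*(b) If $K\subset\mathbb C$ has transcendence degree less than $n$, some $x_i$ is generic over $K$. If moreover $K$ consists of symmetric elements of $\mathbb Q(X)$, every $x_i$ is.*

*Proof.* (a) The image of the differential of $X\mapsto L_X$ annihilates $f\in\mathcal P_{2d}$ exactly when $\nabla f(x_i)=0$ for all $i$. Choosing the points one at a time, we can lower the dimension of this space at each step until only constants remain. So the map is dominant.

(b) Otherwise $K(X)$ would have transcendence degree less than $n+n(p-1)=np$. In the symmetric case, permutations of the points induce automorphisms of $\mathbb Q(X)$ that fix $K$. ∎

### 6.2 Proof of Theorem 3.1

Consider the triples $(L,x,x')$ with $L\in\mathcal U$, $x\ne x'$ and $Q_e(x)=Q_e(x')$ for $e\in D$. By (2.2) and (6.1), the equation of index $e$ has a nonzero derivative in the moments of orders $2e-1$ and $2e$. The equations of smaller index do not involve these moments. The $|D|$ differentials are therefore independent, and the set of triples has dimension at most $\dim\mathcal L+2p-|D|$. Its fibre over a generic $L$ has dimension at most $2p-|D|$. ∎

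### 6.3 Proof of Theorem 3.2 and Corollary 4.1

*Part (a).* Let $\nu$ have the signature of $\mu$, and write $\Phi=\Phi_\mu$, $\Phi'=\Phi_\nu$. By Theorem 3.1, there is a proper algebraic set $B$, defined over $\mathbb Q(L_\mu)$, such that $\Phi^{-1}(\Phi(x))=\{x\}$ for $x\notin B$. Hence $\Phi$ is birational onto the irreducible variety $V=\Phi(\mathbb C^p)$, of dimension $p$.

Let $V'$ be the closure of $\Phi'(\mathbb C^p)$. The common signature is carried by $V\cap V'$. It gives no mass to proper subvarieties of $V$, because $\mu$ has a density. Hence $V\subset V'$. Since $V'$ is irreducible of dimension at most $p$, we get $V=V'$.

The rational map $T=\Phi^{-1}\circ\Phi'$ is thus dominant, and it is an affine bijection by Lemma 6.1(b). Its complex conjugate satisfies the same equation $\Phi\circ T=\Phi'$, so $T$ is real. Finally $\Phi_\#(T_\#\nu)=\Phi_\#\mu$, so $T_\#\nu$ and $\mu$ agree on compact subsets of $\mathbb R^p\setminus B$. As $\mu(B)=0$, they are equal.

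*Part (b).* By Lemma 6.1(a), we can append $p-|D|$ real linear forms to $\Phi_\mu$ and obtain a map $\tilde\Phi:\mathbb R^p\to\mathbb R^p$ whose Jacobian determinant is not identically zero. It is proper, since $Q_e\ge Q_1\to\infty$. It is not onto, since $Q_e>0$. Its topological degree is therefore zero, and a regular value in its image has at least two preimages.

Let $\tau_1,\tau_2$ be local inverses with disjoint images, defined on a small ball. For $g$ continuous with compact support in this ball, put
$$\nu_g=\mu+(\tau_1)_\#(g\,dz)-(\tau_2)_\#(g\,dz).$$
Then $\tilde\Phi_\#\nu_g=\tilde\Phi_\#\mu$, and $\nu_g$ has a positive density if $g$ is small. Finitely many linear conditions on $g$ ensure $L_{\nu_g}=L_\mu$, and then the signatures agree.

Take a space of such $g$ of dimension $m>p(p+1)$, and $m$ smooth compactly supported test functions that separate the corresponding measures. Their integrals against $\nu_g$, for small $g$, fill an open subset of $\mathbb R^m$. Their integrals against affine images of $\mu$ fill a null set. ∎

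*Corollary 4.1.* By Lemma 6.3, $L_X$ is generic, and some $x_i$ with $i\in I$ is generic over $\mathbb Q(L_X,L_\nu)$. Since $\Phi_X(x_i)\in V'$, we get $V\subset V'$. As in (a), $\Phi_X\circ T=\Phi_\nu$ for an affine bijection $T$. Every $x_j$ is generic over $\mathbb Q(L_X)$, hence outside $B$. Thus $Tx_j'=x_j$ for $j\in I$. ∎

### 6.4 Proof of Theorem 3.3 and Corollary 3.4

#### 6.4.1 A monodromy lemma

**Lemma 6.4.** *Let $L$ be generic, $|D|=p$ and $\Phi=\Phi_L$. No field lies strictly between $\mathbb C(\Phi)$ and $\mathbb C(x)$, and $\mathbb C[x]\cap\mathbb C(\Phi)=\mathbb C[\Phi]$.*

*Proof.* By Lemma 6.1(b), $\mathbb C[x]$ is integral over the polynomial ring $\mathbb C[\Phi]$, which is integrally closed. This gives the second claim.

The Galois group of the normal closure of $\mathbb C(x)/\mathbb C(\Phi)$ is the monodromy group of $\Phi$ [4]. Point stabilisers are maximal in a symmetric group, so it suffices to show that this group is the full symmetric group. We use the classical argument with Morse functions.

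Let $c\in\mathbb C^{p-1}$ be generic over $\mathbb Q(L)$, and
$$\Gamma=\{x:\ Q_e(x)=c_e\ \text{ for } e\in D\setminus\{d\}\}.$$
These hypersurfaces meet transversally in $\mathbb C^p$ by generic smoothness. They meet transversally at infinity, in finitely many points, by Lemma 6.1(a). A projective complete intersection curve is connected [5], so $\Gamma$ is a connected Riemann surface. The map $Q_d:\Gamma\to\mathbb C$ is proper.

Let $\theta$ denote the moments of orders $2d-1$ and $2d$. The curve $\Gamma$ is defined over the field generated by $c$ and the other moments, and $\theta$ is generic over that field. Let $\theta$ vary, with $L\in\mathcal U$. Note that $d\ge2$.

If $u\neq0$ is tangent to $\Gamma$ at $x$, the variation of $\partial_uQ_d(x)$ is $-2\dot L(k_{d,x}\partial_uk_{d,x})$. By (6.2), this is a nonzero linear form in $\dot\theta$. The pairs $(\theta,x)$ with $x$ critical for $Q_d|_\Gamma$ therefore form a smooth variety. The degenerate critical points are those where its projection to $\theta$ is not a submersion. By generic smoothness there are none for generic $\theta$.

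Two distinct nondegenerate critical points $x,x'$ depend holomorphically on $\theta$. The variation of the difference of their critical values is $-\dot L(k_{d,x}^2-k_{d,x'}^2)$, a nonzero form by (6.1). The set of $\theta$ with two equal critical values of this kind is thus constructible of positive codimension, and misses generic $\theta$.

The monodromy group of $Q_d|_\Gamma$ is therefore transitive and generated by transpositions, so it is symmetric. A regular fibre of $Q_d|_\Gamma$ is a full regular fibre of $\Phi$. Hence the monodromy group of $\Phi$ is symmetric too. ∎

#### 6.4.2 Proof of Theorem 3.3

On the set of regular complex clouds, consider the rational map $\sigma(X)=(\Phi_X(x_i))_{i\le n}$, defined over $\mathbb Q$. By (2.2), its differential sends velocities $(u_j)$ to
$$\dot\sigma_{e,i}=\nabla Q_e(x_i)u_i-\dot L(k_{e,x_i}^2),\qquad\text{where }\ \dot L(f)=\frac1n\sum_j\nabla f(x_j)u_j.\tag{6.3}$$
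The kernel contains the affine velocities $u_j=Ax_j+b$, which form a space of dimension $p(p+1)$.

*Part (b).* By (2.1), $\sum_i\sigma_{e,i}=ns(e)$, so the differential has rank at most $|D|(n-1)$. The rank is constant near a generic $X$. The real fibre through $X$ is thus locally a manifold of dimension at least $np-|D|(n-1)$. Equivalence classes have dimension $p(p+1)$. So the fibre meets uncountably many of them whenever
$$(p-|D|)(n-1)>p^2.\tag{6.4}$$
This holds here, because $n\ge4s(2)$.

*Part (a).* Discarding degrees other than $d$, we may assume $|D|=p$. Write $L=L_X$ and $\Phi=\Phi_X$, and use primes for the objects attached to $X'$. By Lemma 6.3, $L$ is generic and every $x_j$ is generic over $\mathbb Q(L)$. In particular $\nabla\Phi(x_j)$ is invertible.

*Step 1: stresses.* Call $\omega=(\omega_{e,j})$ a *stress* of $X$ if it annihilates the image of $d\sigma_X$. Let $\omega_j$ be the row vector $(\omega_{e,j})_{e\in D}$. By (6.3), the condition reads
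$$\omega_j\nabla\Phi(x_j)=\nabla f_\omega(x_j)\ \text{ for all }j,\qquad f_\omega=\frac1n\sum_{e,i}\omega_{e,i}\,k_{e,x_i}^2.\tag{6.5}$$
The source and target of $\sigma$ both have dimension $np$. Hence the stresses form a space of dimension at least $p(p+1)$.

Every stress of $X$ is a stress of $X'$, by Connelly's argument. Namely, let $W$ be the closure of the image of $\sigma$. Since $X$ is generic, the image of $d\sigma_X$ is the Zariski tangent space of $W$ at $\sigma(X)$. This space contains the image of $d\sigma_{X'}$, because $\sigma(X')=\sigma(X)$.

*Step 2: a stress that is not a function of the scores.* For $f\in\mathcal P_{2d}$, define the rational map $\Psi_f=\nabla f\,(\nabla\Phi)^{-1}$. By (6.5), $\omega\mapsto f_\omega$ is an isomorphism from the stresses onto the space $\mathcal F$ of solutions of
$$f=\frac1n\sum_{e,i}\Psi_{f,e}(x_i)\,k_{e,x_i}^2.\tag{6.6}$$
Its inverse is given by $\omega_j=\Psi_f(x_j)$. By (2.1), each $Q_e$ with $e\in D$ lies in $\mathcal F$. We claim that these $p$ polynomials span $\mathcal F\cap\mathbb C(\Phi)$.

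By Lemma 6.4, an element of this intersection is $f=h(\Phi)$, with $h$ a polynomial in variables $(z_e)_{e\in D}$. Then $\Psi_{f,e}=(\partial h/\partial z_e)(\Phi)$. Subtracting a combination of the $Q_e$, we may assume that $h$ has no linear term.

Suppose that $h$ is not constant, and let $e$ be the largest index for which $z_e$ occurs. Then (6.6) gives $\deg f\le2e$. On the other hand, the forms $F_{e'}$, $e'\in D$, are algebraically independent. So $\deg f$ equals the degree of $h$ when $z_{e'}$ has weight $2e'$. This exceeds $2e$, since $h$ contains a monomial that is a proper multiple of $z_e$. Thus $h$ is constant, and (6.6) gives $f=0$. The claim follows.

As $\dim\mathcal F\ge p(p+1)>p$, we have $\mathcal F\not\subset\mathbb C(\Phi)$. The coefficients of the linear system (6.6) are symmetric elements of $\mathbb Q(X)$, so $\mathcal F$ has a basis with such coefficients. Choose $f$ in this basis with $f\notin\mathbb C(\Phi)$. Let $\omega$ be its stress, $\Psi=\Psi_f$, and $K_0$ the field generated by $L$ and the coefficients of $f$. By Lemma 6.3(b), every $x_j$ is generic over $K_0$.

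*Step 3: the scores and the stress locate a point.* Identify $\mathbb C(\Phi)$ with $\mathbb C(z)$. The derivations $\partial/\partial z_e$ extend to the finite extension $\mathbb C(x)$ and commute with its normalised trace $\operatorname{tr}$. We have $\Psi_e=\partial f/\partial z_e$.

If every $\Psi_e$ were in $\mathbb C(\Phi)$, all derivatives of $f-\operatorname{tr}f$ would vanish, and $f$ would lie in $\mathbb C(\Phi)$. By Lemma 6.4, it follows that $\mathbb C(\Phi,\Psi)=\mathbb C(x)$. Thus
$$x=R(\Phi(x),\Psi(x))\tag{6.7}$$
for a rational map $R$. After clearing denominators, this is a linear condition over $K_0$ on the coefficients of $R$. So we may take $R$ defined over $K_0$. Then (6.7) holds, with nonzero denominators, at every point generic over $K_0$.

*Step 4: the affine map.* Let $f'$ be the polynomial attached to $X'$ and the same stress $\omega$ by (6.5). Let $K\subset\mathbb R$ be generated by $K_0$, $L'$ and the coefficients of $f'$. Its transcendence degree is less than $4N\le n$, so some $x_i$ is generic over $K$.

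Then $\Phi'(x_i')=\Phi(x_i)$ is generic over $K$. Hence $x_i'$ is generic over $K$, $\Phi'$ is dominant, and $\nabla\Phi'(x_i')$ is invertible. Put $\Psi'=\nabla f'\,(\nabla\Phi')^{-1}$. By Step 1,
$$\Psi'(x_i')=\omega_i=\Psi(x_i).$$
So (6.7) gives $x_i=T(x_i')$, where $T=R(\Phi',\Psi')$ is a rational map defined over $K$. The identities
$$\Phi\circ T=\Phi',\qquad\Psi\circ T=\Psi'$$
hold at $x_i'$, and therefore identically. By Lemma 6.1(b), $T$ is affine. It is real, and it is bijective because $\Phi'$ is dominant.

*Step 5: all the points.* Fix any $j$. The point $\Phi(Tx_j')=\Phi'(x_j')=\Phi(x_j)$ is generic over $K_0$, and hence so is $Tx_j'$. In particular $\nabla\Phi(Tx_j')$ and $\nabla\Phi'(x_j')$ are invertible. By Step 1,
$$\Psi(Tx_j')=\Psi'(x_j')=\omega_j=\Psi(x_j).$$
Applying (6.7) at $Tx_j'$ and at $x_j$ gives $Tx_j'=x_j$. ∎

#### 6.4.3 Proof of Corollary 3.4

Let $P_X$ be the orthogonal projection of $\mathbb R^n$ onto the evaluations of affine functions on $X$. Such projections parametrise labelled spanning clouds modulo affine bijections. They form a compact manifold of dimension $m=p(n-p-1)$, and $\sigma$ descends to an open subset of it.

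By Theorem 3.3(a) and the constant rank theorem, $\sigma$ is an immersion at $P_X$. Hence $\sigma(X)$ has transcendence degree $m$. Let $G$ be the graph of the descended map. The set $\overline G\setminus G$ is semi-algebraic over $\mathbb Q$, of dimension less than $m$ [1, §2.8]. Its projection therefore misses $\sigma(X)$.

By compactness and Theorem 3.3(a), $\sigma(X')\to\sigma(X)$ forces $P_{X'}\to P_X$. The immersion property then gives $\|P_X-P_{X'}\|\le C\|\sigma(X)-\sigma(X')\|$ when the right side is small. The left side is bounded, so this holds always, with a larger $C$. Finally, take for $T$ the least squares affine fit of $X$ by $X'$. Its residuals are obtained by applying $P_X-P_{X'}$ to the coordinate vectors of $X$. ∎

### 6.5 Proof of Theorem 3.6

#### 6.5.1 Lower bound

Let $r$ be the largest integer with $s(r)<n$, so that $1\le r\le p-1$. For clouds near $X$, polynomials of degree $r+1$ interpolate arbitrary data. By (2.4), all values of degree $e>r$ then equal $1/n$. It remains to check (6.4) for $D=\{1,\dots,r\}$. Its left side is at least

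- $(p-1)(p+2)$ if $r=1$,
- $2s(2)=(p+1)(p+2)$ if $2\le r\le p-2$,
- $\binom{2p-1}{p}$ if $r=p-1$.

Each of these exceeds $p^2$ for $p\ge3$. ∎

#### 6.5.2 Upper bound

Put $d=p+1$, $q=2d+1$ and $s=s(d)$. Since $s+2\le2\binom{2p}{p}$, we have $n\ge3p^2q^3(s+2)$.

It suffices to construct one regular complex cloud of $n$ points at which $\ker d\sigma$ consists of the affine velocities. The fibre over $\sigma(X)$, for generic $X$, then has dimension $p(p+1)$. It is a union of orbits of the complex affine group, each of that dimension, so there are finitely many. Real spanning clouds in the same orbit differ by a real affine map.

*Step 1: rings and blocks.* A *ring* is a set $\{tv:t^r=1\}$ with $v\in\mathbb C^p$ and $r\ge q$. It contributes nothing to the moments of orders $1,\dots,2d$. We write $O(v)$ for the ring with $r=q$.

A *block of order* $e\le d$ consists of the $q$ points $tv$, where $t^q-t^{q-2e}=c$. By Newton's identities, its contribution to these moments does not depend on $c$. Taking $c=0$, we see that it vanishes in orders $1,\dots,2e-1$ and equals $2e\,v^\alpha/n$ for $|\alpha|=2e$.

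We use $s(e)-s(e-1)$ blocks of each order $e=1,\dots,d$, one ring with $q\le r<2q$, and $R$ copies of a ring $O(v_0)$. Here $r$ and $R$ are determined by $n=q(s-1)+r+qR$, so that
$$R>pq(s+2)(2pq+1).\tag{6.8}$$

*Step 2: choice of the blocks.* Take real linear forms $\ell_1,\dots,\ell_d$, any $p$ of which are independent. For each $e$, choose real vectors $a_e$ and $b_{e,l}$, $1\le l\le s(e)-s(e-1)$, such that:

- $\ell_e(a_e)=1$, $\ell_e(b_{e,l})=0$, and $\ell_{e'}(b_{e,l})\ne0$ for $e'\ne e$;
- the points $a_e+b_{e,l}$ are unisolvent for forms of degree $e$.

The blocks of order $e$ use the vectors $v_{e,l}=\lambda_e(\varepsilon a_e+b_{e,l})$. Set
$$H_e^\varepsilon=\sum_l(\bar{\mathbf v}_e\bar{\mathbf v}_e^T)(\varepsilon a_e+b_{e,l}),\qquad G_e^\varepsilon=\bar{\mathbf v}_e^T(H_e^\varepsilon)^{-1}\bar{\mathbf v}_e.$$
We have $G_e^\varepsilon=G_e^1\circ A_\varepsilon^{-1}$, where $A_\varepsilon$ multiplies $a_e$ by $\varepsilon$ and fixes $\ker\ell_e$. Hence $\varepsilon^{2e}G_e^\varepsilon\to G_e^1(a_e)\,\ell_e^{2e}$ as $\varepsilon\to0$, with $G_e^1(a_e)>0$.

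In (2.3), $S_e$ equals $\frac{2e}n\lambda_e^{2e}H_e^\varepsilon$ plus a matrix that depends only on blocks of lower order. Choose $\varepsilon$ small, and then $\lambda_1,\dots,\lambda_d$ successively large. The form $L$ is then regular, and each $F_e$, after rescaling, is as close as we wish to $\ell_e^{2e}$.

The Jacobian matrix of $(\ell_e^{2e})_e$ has rank $p$ wherever at most one $\ell_e$ vanishes. This includes the points $b_{e,l}$ and the unit sphere of some complex two-dimensional subspace $\Pi$. By continuity and homogeneity, we may assume that $F=(F_e)_e$ has rank $p$ at every $v_{e,l}$ and on $\Pi\setminus\{0\}$.

Call $x$ *good* if $\nabla\Phi(x)$ has rank $p$. The $p\times p$ minors of $\nabla F$ are the top homogeneous parts of those of $\nabla\Phi$. This has two consequences.

(i) The $p\times p$ minors of $\nabla\Phi$ have no nonconstant common factor. Indeed, the leading form of such a factor would vanish somewhere on $\Pi\setminus\{0\}$.

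(ii) All but finitely many points of each line $\mathbb Cv_{e,l}$ are good.

By (ii), we can choose the constants $c$ and the rings so that all points of the cloud are good. These choices do not affect $L$.

*Step 3: the kernel.* For a variation $\dot L$, let $\dot\Phi=(\dot Q_e)_e$ and $\phi_x(\dot L)=\det(\nabla\Phi(x)\mid\dot\Phi(x))$. At a good point, the equation $\nabla\Phi(x)u=-\dot\Phi(x)$ is solvable exactly when $\phi_x(\dot L)=0$. Its unique solution is then $u=U_x\dot L$, for a fixed linear map $U_x$. By (6.3), $\ker d\sigma$ is isomorphic to the space of $\dot L$ such that
$$\dot L(f)=\frac1n\sum_i\nabla f(x_i)\,U_{x_i}\dot L\quad(f\in\mathcal P_{2d}),\qquad\phi_{x_i}(\dot L)=0\quad(i\le n).\tag{6.9}$$
Equal points receive equal velocities. Our cloud has at most $q(s+2)$ distinct points, so the kernel has dimension at most $pq(s+2)$.

Suppose that a solution satisfies $\phi_x(\dot L)=0$ for every $x$. Then $\dot\Phi=-\nabla\Phi\,u$ for a rational vector field $u$, which is polynomial by Cramer's rule and (i). If $\deg u>1$, the bounds $\deg\dot Q_e\le2e$ show that $\nabla F$ annihilates the leading form of $u$. This is impossible, as $\nabla F$ has generic rank $p$. So the velocities $u_i=u(x_i)$ are affine.

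*Step 4: shrinking the kernel.* Suppose that the kernel contains a non-affine element $\dot L$. By Step 3, there is a ring $O(v)$ of good points with $\phi_v(\dot L)\ne0$. Replace $t$ copies of $O(v_0)$ by $t$ copies of $O(v)$, keeping at least one copy of $O(v_0)$.

The form $L$ is unchanged. In (6.9), the first group of equations changes by $t$ times a matrix of rank at most $2pq$, and the equations $\phi_x=0$, $x\in O(v)$, are appended. At the formal value $t=0$, this enlarged system has strictly greater rank than the old one. A minor that witnesses this is a nonzero polynomial in $t$ of degree at most $2pq$. It is therefore nonzero for some $t\in\{1,\dots,2pq+1\}$, and for that $t$ the kernel has smaller dimension.

At most $pq(s+2)$ such steps are possible, and (6.8) provides enough copies of $O(v_0)$ for all of them. The process therefore ends at a cloud whose kernel is affine. ∎
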